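# TERMINATING STEP SIZES FOR THE GRADIENT PROJECTION METHOD WITHOUT WEAK SHARPNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient projection method is known to terminate finitely when the solution set is weakly sharp. We show that in $\mathbb R^n$ sharpness is not needed if the step sizes may depend on the problem and the initial point. Suppose that the solution lies nondegenerately on a $d$-dimensional active manifold, and that the Hessian of the objective on the tangent space has distinct positive eigenvalues. Then from every feasible point some finite sequence of positive step sizes reaches the solution exactly, and near the solution at most $5^d$ steps suffice. For every semialgebraic convex feasible set and every convex objective with locally Lipschitz gradient, these assumptions hold after almost every strongly convex quadratic perturbation. If the objective also belongs to a known finite-dimensional space, the step sizes can be produced by a rule that reads only the gradients at the iterates. An example in $\mathbb R^3$ shows that the assumption of distinct eigenvalues cannot be dropped. Without constraints in the plane, six steps suffice for every differentiable convex function with a nonempty bounded set of minimizers.

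**Keywords.** Gradient projection method; Finite termination; Step size; Active manifold; Generic property.

**2020 Mathematics Subject Classification.** 90C25, 65K05, 90C31, 93B05.

## 1. INTRODUCTION

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathbb R^n\to\mathbb R$ be a differentiable convex function whose gradient is Lipschitz continuous on bounded sets. Our subject is the problem
$$\text{minimize } f(x)\ \text{ subject to } x\in C, \tag{1.1}$$
with solution set $S$, and the gradient projection method [10, 16]
$$x_k=P_C\big(x_{k-1}-\gamma_k\nabla f(x_{k-1})\big),\qquad k=1,2,\dots, \tag{1.2}$$
where $x_0\in C$ and $\gamma_k>0$. The method *terminates* if $x_k\in S$ for some $k$.

Two reasons for termination are classical. The first is weak sharpness of $S$ [6]. Under this assumption, Al-Homidan, Ansari and Nguyen [1] bounded the number of iterations for strongly pseudomonotone variational inequalities. Matsushita [17] obtained such bounds for (1.1) without strong pseudomonotonicity. Weak sharpness is restrictive, however. If $S=\{x^*\}$, it says that $-\nabla f(x^*)$ is interior to the normal cone of $C$ at $x^*$, so that $x^*$ is a corner of $C$. When $x^*$ lies on a face or a curved surface of positive dimension, the known finite results give only identification of that face or surface [7, 19].

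The second reason is algebraic. For an unconstrained strongly convex quadratic, the error is a polynomial in the Hessian applied to the initial error [20]. It vanishes when the step sizes are the reciprocals of the eigenvalues. Termination on quadratics has guided the design of practical step sizes; see Yuan [21] and Huang, Dai and Liu [12]. For nonquadratic objectives, recent work shows that suitable step sizes can improve the rate of convergence substantially [2, 8, 15], but it does not give exact solutions.

We ask for which problems (1.2) can terminate at all. We obtain the following answers.

1. Call (1.1) *regular* if a solution lies nondegenerately on an active manifold of dimension $d$, and the Hessian of $f$ on the tangent space has distinct positive eigenvalues (Definition 2.1). For a regular problem, terminating step sizes exist from every initial point. Near the solution, at most $5^d$ steps suffice (Theorem 3.1). A unique weakly sharp solution is exactly the case $d=0$.
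2. If $C$ is semialgebraic, then almost every strongly convex quadratic perturbation of any given $f$ yields a regular problem (Theorem 3.2). This covers polyhedra, ellipsoids, second-order cones and spectrahedra.
3. For regular problems with $f$ in a known finite-dimensional space, such as the polynomials of a given degree, one step-size rule terminates using only the observed gradients (Corollary 3.1).
4. "Almost every" cannot be replaced by "every". There is a smooth strongly convex problem in $\mathbb R^3$, regular except for a double eigenvalue, with initial points from which no step sizes terminate (Theorem 4.1).
5. If $C=\mathbb R^2$ and $S$ is nonempty and bounded, no regularity is needed, and six steps suffice from every initial point (Theorem 4.2).

These are existence results. We make no claim that the step sizes can be computed efficiently.

We treat the step sizes as controls of a discrete-time system [13]. This viewpoint has been used for linear and eigenvalue iterations in [11, 14]. Two difficulties arise here. On a curved manifold the linearized steps do not commute, so the polynomial argument fails; we replace it by a palindromic sequence of steps. In addition, the nonlinear remainder must be cancelled exactly, also in directions that the linearized steps cannot influence. We use Brouwer's theorem to show that either the cancellation is exact or the remainder supplies a new direction that can be influenced.

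Section 2 fixes the terminology. Section 3 proves the termination theorems, Section 4 examines the regularity assumption, and Section 5 concludes.

## 2. PRELIMINARIES

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $N_C(x)$ for the normal cone, and $T_\gamma=P_C(I-\gamma\nabla f)$. For $x\in C$,
$$x=P_C(x+v)\iff v\in N_C(x)\iff \langle v,y-x\rangle\le0\quad(\forall y\in C). \tag{2.1}$$
In particular, $S$ is the fixed point set of $T_\gamma$ for each $\gamma>0$. The projection $P_C$ is nonexpansive and is the gradient of a convex function. Where it is continuously differentiable, its derivative is therefore symmetric with eigenvalues in $[0,1]$.

Let $x^*\in S$ and $z^*=x^*-\nabla f(x^*)$, so that $P_C(z^*)=x^*$. Consider the following conditions.

**(R1)** Near $z^*$, the map $P_C$ is continuously differentiable and its derivative has constant rank $d$.

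**(R2)** The map $\nabla f\circ P_C$ is differentiable at $z^*$.

Under (R1), let $E$ be the range of $A=P_C'(z^*)$, and let $\Pi$ be the orthogonal projection onto $E$. By the constant rank theorem, $P_C$ maps a suitable neighborhood of $z^*$ onto a $d$-dimensional $C^1$ manifold $\mathcal M$ with tangent space $E$ at $x^*$. We call $\mathcal M$ the *active manifold*. Near $x^*$ it has a $C^1$ parametrization $\varphi$, defined near $0\in E$, such that
$$\varphi(0)=x^*,\qquad \Pi(\varphi(\xi)-x^*)=\xi,\qquad \varphi'(0)\xi=\xi .$$
The restriction of $P_C$ to $z^*+E$ is a local diffeomorphism onto $\mathcal M$. Hence (R2) says that $\nabla f\circ\varphi$ is differentiable at $0$. We define two operators on $E$:
$$H=\Pi\,(\nabla f\circ\varphi)'(0),\qquad W=(A|_E)^{-1}-I. \tag{2.2}$$
The operator $W$ is symmetric and positive semidefinite. If $f$ is twice differentiable at $x^*$, then (R2) follows from (R1), and $H=\Pi\nabla^2f(x^*)|_E$.

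**Definition 2.1.** Problem (1.1) is *regular* if some $x^*\in S$ satisfies (R1), (R2) and

**(R3)** $H$ has $d$ distinct positive eigenvalues.

Condition (R1) is a standard form of nondegeneracy. It holds if $C$ is defined by finitely many convex $C^2$ inequalities $c_i\le0$, the active gradients are linearly independent, and their multipliers $\mu_i$ are positive. In that case $W=\Pi\sum_i\mu_i\nabla^2c_i(x^*)|_E$. For a polyhedron $W=0$, and for a ball $W$ is a multiple of $I$. Regularity with $d=0$ means that $-\nabla f(x^*)\in\operatorname{int}N_C(x^*)$.

We use the following known facts.

**Lemma 2.1.** *If $S=\{x^*\}$ and $x_0\in C$, then (1.2) converges to $x^*$ for every sufficiently small constant step size $\gamma$.*

To see this, let $L$ bound both $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$ on the ball of radius $\|x_0-x^*\|+1$ about $x^*$, and let $\gamma\le1/L$. The proof of [17, Lemma 3.1] uses Lipschitz continuity only between consecutive iterates. By induction it gives
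$$\|x_k-x^*\|^2\le\|x_{k-1}-x^*\|^2-2\gamma\big(f(x_k)-f(x^*)\big).$$
Thus $\{x_k\}$ is a bounded minimizing sequence.

**Lemma 2.2.** (see [3, Chapters 2 and 9]) *A semialgebraic map $\mathbb R^n\to\mathbb R^n$ is continuously differentiable, with derivative of locally constant rank, on an open set whose complement has measure zero.*

**Lemma 2.3.** (see [9]) *A locally Lipschitz map between Euclidean spaces is differentiable almost everywhere, and its derivative vanishes almost everywhere on each level set. If the two spaces have the same dimension, it maps null sets to null sets.*

**Lemma 2.4.** (see [5])

(i) *A Zariski closed submonoid of $GL_m(\mathbb C)$ is a group. If it is irreducible as a variety, then it is a connected Lie group and has the same invariant subspaces as its Lie algebra.*

(ii) *A rational map from $\mathbb C^N$ to $\mathbb C^N$ with Zariski dense image has a Jacobian determinant that is not identically zero.*

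## 3. FINITE TERMINATION FOR REGULAR PROBLEMS

We begin by linearizing one step.

**Lemma 3.1.** *Assume (R1) and (R2). Then $H$ is symmetric and positive semidefinite. Let $J\subset(0,\infty)$ be compact. If $\gamma\in J$ and $x\in C$ is sufficiently close to $x^*$, then $T_\gamma(x)\in\mathcal M$. Moreover, the maps $F_\gamma=\varphi^{-1}\circ T_\gamma\circ\varphi$ satisfy, uniformly in $\gamma\in J$,*
$$F_\gamma(\xi)=M(\gamma)\xi+o(\|\xi\|),\qquad M(\gamma):=(I+\gamma W)^{-1}(I-\gamma H). \tag{3.1}$$

*Proof.* For every closed $C^1$ curve $u$ in $E$ and small $r>0$,
$$0=\oint\big\langle\nabla f(\varphi(ru))-\nabla f(x^*),\,d\varphi(ru)\big\rangle=r^2\oint\langle Hu,du\rangle+o(r^2).$$
Hence $H$ is symmetric. It is positive semidefinite because $\nabla f$ is monotone.

Put $x^+=T_\gamma(x)$, so that $\|x^+-x^*\|=O(\|x-x^*\|)$. By (2.1), $x^+=P_C(z)$, where
$$z=x^++\gamma^{-1}(x-x^+)-\nabla f(x)=z^*+O(\|x-x^*\|).$$
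Thus $x^+\in\mathcal M$. Now let $x=\varphi(\xi)$ and $x^+=\varphi(\xi^+)$. Expanding $P_C$ at $z^*$ and using $A=A\Pi$, we obtain
$$\xi^+=A\big(\xi^++\gamma^{-1}(\xi-\xi^+)-H\xi\big)+o(\|\xi\|).$$
By (2.2), this is $(I+\gamma W)\xi^+=(I-\gamma H)\xi+o(\|\xi\|)$. All estimates are uniform in $\gamma\in J$. □

In the next three lemmas we also assume (R3) and $d\ge1$. A *word* is a finite sequence $\omega=(\gamma_1,\dots,\gamma_N)$ of positive numbers, called its *letters*. We put
$$M(\omega)=M(\gamma_N)\cdots M(\gamma_1),\qquad D(\omega,u)=\operatorname{span}\Big\{\frac{\partial M(\omega)}{\partial\gamma_i}u:\ 1\le i\le N\Big\},$$
and $F_\omega=F_{\gamma_N}\circ\dots\circ F_{\gamma_1}$.

The operator $B=H+W$ is positive definite, and
$$M(\gamma)=I-\gamma(I+\gamma W)^{-1}B,\qquad M'(\gamma)=-(I+\gamma W)^{-2}B. \tag{3.2}$$
So all the $M(\gamma)$ are self-adjoint for the single inner product $[u,v]=\langle Bu,v\rangle$, and reversing a word produces the adjoint product. Furthermore,
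$$[u,M'(\gamma)u]=-\|(I+\gamma W)^{-1}Bu\|^2<0\qquad(u\ne0). \tag{3.3}$$
We have $M(0)=I$. For large $\gamma$, (3.1) shows that all eigenvalues of $M(\gamma)$ are negative. Hence, for $u\neq0$, the equation $[u,M(\gamma)u]=0$ has a unique positive root $\gamma=\tau(u)$. By (3.3), $\tau$ is smooth.

Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $H$, and join $i$ to $j$ when $\langle We_i,e_j\rangle\ne0$. The span of the eigenvectors in a connected component of this graph is called a *block*. Since the eigenvalues of $H$ are distinct, the subspaces invariant under both $H$ and $W$ are exactly the sums of blocks. The same holds after complexification.

**Lemma 3.2.** *Let $V$ be a block of dimension $m$, and let $\Gamma\subset(0,\infty)$ be finite. There is a nonempty open set $\mathcal O\subset GL(V)$ each of whose elements equals $M(\omega)|_V$ for some word $\omega$ of length $m^2$ with no letter in $\Gamma$.*

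*Proof.* Restrict all operators to the complexification $V_{\mathbb C}$. For the moment, allow all complex letters for which $M(\gamma)$ is defined and invertible. Let $X_N$ be the Zariski closure in $GL(V_{\mathbb C})$ of the set of products of $N$ factors. The varieties $X_N$ are irreducible. They increase with $N$ because $M(0)=I$, and the sequence is constant as soon as two consecutive terms agree. By dimension, $G=X_{m^2}$ contains all of them. Thus $G$ is a connected group by Lemma 2.4 (i). Let $\mathfrak g$ be its Lie algebra.

By (3.2), a $G$-invariant subspace is invariant under $B=-M'(0)$. It is then invariant under $B^{-1}$, $(I+\gamma W)^{-1}$, $W$ and $H$. Since $V$ is a block, $\mathfrak g$ acts irreducibly on $V_{\mathbb C}$.

The algebra $\mathfrak g$ contains
$$M(\gamma)^{-1}M'(\gamma)=-(I-\gamma H)^{-1}(I+\gamma W)^{-1}B.$$
Choose a unit vector $e\in V$ with $He=\lambda e$. Multiply the last expression by $-(1-\gamma\lambda)/\lambda$ and let $\gamma\to1/\lambda$. Since $\lambda$ is simple, we find that $\mathfrak g$ contains
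$$\pi=ee^{\top}(\lambda I+W)^{-1}B.$$
This operator has rank one and fixes $e$. Write $\pi=e\otimes\ell$, meaning $\pi v=\ell(v)e$, where $\ell(e)=1$.

Decompose operators according to $V_{\mathbb C}=\mathbb Ce\oplus\ker\ell$. The diagonal part and the two off-diagonal parts lie in the eigenspaces of $\operatorname{ad}\pi$ for the eigenvalues $0$, $1$ and $-1$. So $\mathfrak g$ contains all three parts of each of its elements. Let
$$Y=\{b\in\ker\ell:\ b\otimes\ell\in\mathfrak g\}.$$
Taking commutators shows that the diagonal elements of $\mathfrak g$ preserve $Y$. The off-diagonal elements map everything into $\mathbb Ce+Y$. Hence $\mathbb Ce+Y$ is invariant, and so $Y=\ker\ell$.

The transposed argument shows that $e\otimes\psi\in\mathfrak g$ for every linear form $\psi$ with $\psi(e)=0$. The commutator of $b\otimes\ell$ and $e\otimes\psi$ is $b\otimes\psi-\psi(b)\pi$. Therefore $\mathfrak g$ contains every operator, and $G=GL(V_{\mathbb C})$.

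By Lemma 2.4 (ii), the product of $m^2$ factors has a Jacobian determinant that is a nonzero rational function of the letters. Choose positive letters outside $\Gamma$ at which this determinant is nonzero and all factors are invertible. The real inverse function theorem gives $\mathcal O$. □

The next lemma plays the role of the Cayley–Hamilton theorem. It also shows that the step sizes retain full control of the endpoint.

**Lemma 3.3.** *Let $V$ be a block of dimension $m$ and let $0\ne u\in V$. There is a word $\omega$ of length at most $(2^m-1)(m^2+1)$ such that*
$$M(\omega)u=0,\qquad D(\omega,u)=V,$$
*and $M(\omega)$ is invertible on every other block. If $m=1$, one letter suffices.*

*Proof.* Let $\Gamma$ be the set of reciprocals of the eigenvalues of $H$ on the other blocks. We use only letters outside $\Gamma$, which guarantees the invertibility. All operators are restricted to $V$. Adjoints and orthogonality refer to $[\cdot,\cdot]$.

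Call $y\in\ker M(\omega)$ *good for* $\omega$ if
$$\operatorname{ran}M(\omega)+D(\omega,y)=V.$$
This says that some minor, which is a polynomial in $y$, does not vanish. So if one good vector exists, the good vectors are dense in $\ker M(\omega)$.

For $k=1,\dots,m$ we construct a word $\omega_k$ such that $\ker M(\omega_k)$ has dimension $k$ and contains a good vector. Take an eigenpair $He=\lambda e$ in $V$ and put $\omega_1=(1/\lambda)$. The kernel is $\mathbb Re$ and the range is $e^\perp$, so $e$ is good by (3.3). This settles the case $m=1$.

Suppose that $\omega_k$ has been found, where $k<m$. Put
$$w=M(\omega_k),\qquad K=\ker w,\qquad U=K^\perp=\operatorname{ran}w^*.$$
With $\mathcal O$ as in Lemma 3.2, define the locally Lipschitz function
$$t(g)=\min\{\tau(gz):\ z\in U,\ \|z\|=1\},\qquad g\in\mathcal O.$$
Since $U\ne V$, for almost every $g$ the space $gU$ contains no eigenvector of $H$ and $t$ is differentiable at $g$. Fix such a $g$ and let $z$ be any minimizer. The function $g'\mapsto\tau(g'z)-t(g')$ attains its minimum at $g$. By implicit differentiation of $\tau$, the derivative of $t$ at $g$ is therefore a positive multiple of
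$$X\mapsto[M(t(g))gz,\ Xz]. \tag{3.4}$$
This functional is nonzero, because $gz$ is not an eigenvector of $H$. Two nonparallel vectors $z$ cannot give proportional nonzero functionals of this form. Hence the minimizer is unique up to sign. Also, by Lemma 2.3, the nonvanishing derivative implies that $t(g)\notin\Gamma$ for almost every $g$.

Choose $g$ with all these properties, and put $t=t(g)$ and $\Lambda=g^*M(t)g$. The form $v\mapsto[v,\Lambda v]$ is positive semidefinite on $U$, with null space $\mathbb Rz$. Therefore $0\ne\Lambda z\in K$.

We may arrange that $\Lambda z$ is good for $\omega_k$. Indeed, replace $g$ by $gh\in\mathcal O$, where $h$ is close to $I$, equals $I$ on $U$, and preserves $K$. This changes neither $t$, nor $z$, nor the form on $U$. It replaces $\Lambda z$ by $h^*\Lambda z$, which ranges over a neighborhood of $\Lambda z$ in $K$.

Let $\omega_{k+1}$ consist of the reverse of $\omega_k$, a word for $g$, the letter $t$, the reverse of the word for $g$, and $\omega_k$, in this order. Then
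$$M(\omega_{k+1})=w\Lambda w^*.$$
This operator annihilates $y$ exactly when $w^*y\in\mathbb Rz$. So its kernel has dimension $k+1$, and its range is $w(U\cap z^\perp)$.

Take $y$ with $w^*y=z$. Differentiating $M(\omega_{k+1})y$ with respect to the middle letter gives $wg^*M'(t)gz$. By (3.3), $[z,g^*M'(t)gz]\ne0$. Hence this derivative and $w(U\cap z^\perp)$ together span $\operatorname{ran}w$. The derivatives with respect to the letters of the final copy of $\omega_k$ span $D(\omega_k,\Lambda z)$. Since $\Lambda z$ is good for $\omega_k$, the vector $y$ is good for $\omega_{k+1}$. This completes the induction.

Now $M(\omega_m)=0$, and $D(\omega_m,y)=V$ for a dense set of $y\in V$. The set $\mathcal Ou$ is open, so $gu$ is such a vector for some $g\in\mathcal O$. Let $\omega$ be a word for $g$ followed by $\omega_m$. The lengths satisfy $|\omega_1|=1$ and $|\omega_{k+1}|=2|\omega_k|+2m^2+1$. Thus $|\omega|=(2^m-1)(m^2+1)$. □

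For $0\ne u\in E$, let $V(u)$ be the sum of the blocks in which $u$ has a nonzero component. Put $N_k=k$ if $H$ and $W$ commute, and $N_k=4\cdot5^{k-1}$ otherwise.

**Lemma 3.4.** *If $\dim V(u)=k$, there is a word $\omega$ of length at most $N_k$ with $M(\omega)u=0$ and $D(\omega,u)=V(u)$.*

*Proof.* Let $V_1,\dots,V_r$ be the blocks of $V(u)$. For $i=1,\dots,r$ in turn, apply Lemma 3.3 to the current component in $V_i$. That component is nonzero, because the earlier words are invertible on $V_i$. The concatenated word annihilates $u$.

Consider the derivatives of the endpoint with respect to the letters of the $i$th word. They have zero components in $V_1,\dots,V_{i-1}$. Their components in $V_i$ span $V_i$, because the later words are invertible there. This triangular structure gives $D(\omega,u)=V(u)$.

If $H$ and $W$ commute, every block is one-dimensional. In general, $(2^m-1)(m^2+1)\le4\cdot5^{m-1}$, and the right-hand side is superadditive in $m$. □

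We can now prove the main theorem.

**Theorem 3.1.** *Assume that (1.1) is regular. Then $S=\{x^*\}$, and the following statements hold.*

(1) *There is $\rho>0$ such that, for every $x_0\in C$ with $\|x_0-x^*\|<\rho$, some choice of at most $5^d$ positive step sizes makes (1.2) terminate at $x^*$. If $H$ and $W$ commute, in particular if $C$ is a polyhedron or a ball, at most $1+d(d+1)/2$ steps suffice.*

(2) *For every $x_0\in C$, some finite sequence of positive step sizes makes (1.2) terminate at $x^*$. All but the last $5^d$ of them may be taken equal to one sufficiently small constant.*

*Proof.* By Lemma 3.1, a solution near $x^*$ has the form $\varphi(\xi)$ with $\xi=M(1)\xi+o(\|\xi\|)$. By (3.2), $I-M(1)$ is invertible. So $x^*$ is isolated in the convex set $S$, and $S=\{x^*\}$. Statement (2) then follows from (1) and Lemma 2.1.

We prove (1). One step with $\gamma=1$ moves $x_0$ to a point of $\mathcal M$ near $x^*$, which finishes the proof if $d=0$. For $d\ge1$, we prove the following claim by downward induction on $k$.

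*Claim. Let $u\in E$ be a unit vector with $\dim V(u)=k$. There is $r>0$ such that every $\xi\in E$ with*
$$0<\|\xi\|<r,\qquad \big\|\xi/\|\xi\|-u\big\|<r \tag{3.5}$$
*satisfies $F_\omega(\xi)=0$ for some word $\omega$ of length at most $N_k+\dots+N_d$.*

Put $V=V(u)$ and let $P$ be the Euclidean orthogonal projection onto $V$. By Lemma 3.4 and the inverse function theorem, there are $\delta>0$ and a continuous family of words $\sigma(v)$, of one fixed length at most $N_k$, such that
$$M(\sigma(v))u=v\qquad(v\in V,\ \|v\|\le\delta).$$
Their letters lie in a compact subset of $(0,\infty)$. Let $\xi$ satisfy (3.5), and define the continuous map
$$\Phi(v)=F_{\sigma(v)}(\xi)/\|\xi\|.$$
If $r$ is small, Lemma 3.1 gives $\|\Phi(v)-v\|\le\delta/2$ for all these $v$. In particular, $\|(I-P)\Phi(v)\|\le\delta/2$. Hence
$$v\mapsto v-P\Phi(v)+\|(I-P)\Phi(v)\|\,u$$
maps the closed ball of radius $\delta$ in $V$ into itself. By Brouwer's theorem it has a fixed point $v$. The endpoint $\eta=F_{\sigma(v)}(\xi)$ then satisfies
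$$P\eta=\|(I-P)\eta\|\,u,\qquad\|\eta\|\le\delta\|\xi\|. \tag{3.6}$$

If $(I-P)\eta=0$, then $\eta=0$ and we are done. This always happens when $k=d$. Otherwise, by (3.6), the direction of $\eta$ lies in the compact set
$$\Sigma=\big\{(u+u')/\sqrt2:\ u'\in E\cap V^\perp,\ \|u'\|=1\big\},$$
which does not depend on $\xi$. Every $y\in\Sigma$ has $\dim V(y)>k$. By the induction hypothesis and a finite covering of $\Sigma$, there is $r'>0$ such that every vector with direction in $\Sigma$ and norm less than $r'$ can be steered to $0$ in at most $N_{k+1}+\dots+N_d$ steps. Taking $r\le r'/\delta$ proves the claim.

A finite covering of the unit sphere of $E$ now shows that every sufficiently small $\xi$ can be steered to $0$ in at most $N_1+\dots+N_d$ steps. This sum is $d(d+1)/2$ in the commuting case and $5^d-1$ otherwise. Adding the first step proves (1). □

Next we show that regularity is typical. Generic existence of an active manifold for semialgebraic sets goes back to Bolte, Daniilidis and Lewis [4]. Our proof uses Robinson's normal map [18].

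**Theorem 3.2.** *Let $C$ be a nonempty closed convex semialgebraic set, and let $f$ be convex with locally Lipschitz gradient. For Lebesgue almost every pair $(Q,c)$, with $Q$ symmetric positive definite and $c\in\mathbb R^n$, the problem*
$$\text{minimize } f(x)+\tfrac12\langle Qx,x\rangle+\langle c,x\rangle\ \text{ subject to }x\in C \tag{3.7}$$
*is regular. For each such pair, the gradient projection method for (3.7) admits terminating step sizes from every $x_0\in C$.*

*Proof.* The map $P_C$ is semialgebraic, and $\nabla f\circ P_C$ is locally Lipschitz. By Lemmas 2.2 and 2.3, there is a Borel set $Z\subset\mathbb R^n$ of full measure at each point of which (R1) and (R2) hold. For $z\in\mathbb R^n$, put
$$c(z,Q)=P_C(z)-z-\nabla f(P_C(z))-QP_C(z).$$
By (2.1), problem (3.7) with $c=c(z,Q)$ has the solution $P_C(z)$, and its point $z^*$ is $z$. Every pair $(Q,c)$ arises in this way, because (3.7) always has a solution.

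Let $z\in Z$. Then (3.7) satisfies (R1) and (R2). Its operator $H$ equals $H_0+\Pi Q|_E$, where $E$ and the symmetric positive semidefinite operator $H_0$ depend only on $z$. Thus $H$ is positive definite. The discriminant of its characteristic polynomial is a nonzero polynomial in $Q$, with coefficients measurable in $z$. Hence (R3) holds for almost every $Q$.

By Fubini's theorem, the pairs $(z,Q)$ that give an irregular problem lie in a null set. The map $(z,Q)\mapsto(c(z,Q),Q)$ is locally Lipschitz, so its image of that set is null by Lemma 2.3. Theorem 3.1 gives the last assertion. □

Semialgebraicity was used only through Lemma 2.2. The theorem therefore also holds for convex sets with nonempty interior and $C^2$ boundary.

A *step-size rule* chooses $\gamma_k$ from the points $x_0,\dots,x_{k-1}$ and the gradients at those points.

**Corollary 3.1.** *Let $\mathcal F$ be a finite-dimensional linear space of differentiable functions. There is a step-size rule, depending only on $C$ and $\mathcal F$, under which (1.2) terminates for every $x_0\in C$ and every regular problem (1.1) with $f\in\mathcal F$.*

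*Proof.* The rule works in phases. At the start of a phase, let $\mathcal A$ be the affine set of those $\phi\in\mathcal F$ whose gradients agree with all observations so far. Choose $\phi\in\mathcal A$ and finitely many step sizes that, for the objective $\phi$, lead from the current point to a point $y$ with $y=P_C(y-\nabla\phi(y))$. Such a choice exists by Theorem 3.1, because $f\in\mathcal A$.

Use these step sizes until an observed gradient differs from that of $\phi$. If this never happens, not even at $y$, then $y\in S$. Otherwise the dimension of $\mathcal A$ decreases and a new phase begins. So there are at most $1+\dim\mathcal F$ phases. □

If $C$ is semialgebraic and $\mathcal F$ consists of the polynomials of degree at most $q$, the choice in each phase is a semialgebraic problem for each fixed number of steps. It can be made by trying $1,2,\dots$ steps and using quantifier elimination [3].

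**Remark 3.1.** (a) The results of [17] hold in Hilbert spaces, allow several solutions, and apply to all step sizes in a prescribed interval. Theorem 3.1 removes sharpness, and in exchange the step sizes must be chosen. This exchange is unavoidable. Suppose that $d\ge1$ and $\nabla f$ is $L$-Lipschitz. For $\gamma\in[\varepsilon,1/L-\varepsilon]$ the operators $M(\gamma)$ are uniformly invertible. By Lemma 3.1, no such step sends a point of $\mathcal M\setminus\{x^*\}$ near $x^*$ to $x^*$.

(b) Some restriction on the family in Corollary 3.1 is necessary. Run any deterministic rule on $f(x)=x^2/2$ with $C=\mathbb R$ and $x_0=1$. Whenever the rule is about to visit the current minimizer, move that minimizer by a small smooth perturbation supported away from the earlier iterates. If the perturbations decrease fast enough, they converge to a smooth strongly convex function on which the rule never terminates.

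## 4. THE ROLE OF REGULARITY

Positivity in (R3) cannot be omitted. For a nonzero linear function on a disc, an iterate off the axis of symmetry stays off that axis after every step. The next theorem shows that distinctness of the eigenvalues cannot be omitted either.

**Theorem 4.1.** *Let $C=\{(a,b,t)\in\mathbb R^3:\ t\ge a^2+2b^2\}$. There is a strongly convex $C^\infty$ function $f$ with Lipschitz gradient that has the following properties.*

(1) *$S=\{0\}$, conditions (R1) and (R2) hold with $d=2$, and $H=I$.*

(2) *If $x_0\ne0$ is a boundary point of $C$ sufficiently close to $0$, then (1.2) does not terminate for any positive step sizes.*

*Proof.* Let $p(a,b,t)=ab(4t-5a^2-7b^2)$. Let $\chi$ be a smooth compactly supported function equal to $1$ near $0$, and put
$$h(x)=\tfrac12\|x\|^2+\chi(x/s)\,p(x),\qquad f(x)=4t+h(x).$$
The polynomial $p$ has no terms of degree less than three. So for small $s>0$ we have $\frac12I\preceq\nabla^2h\preceq2I$ everywhere. Also $\nabla h(0)=0$ and $\nabla^2h(0)=I$. Since $\nabla f(0)=(0,0,4)$ and $\partial C$ is smooth, (1) follows.

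Let $x=(a,b,t)\in\partial C\setminus\{0\}$ be close to $0$, let $\gamma>0$, and write $x^+=T_\gamma(x)=(a^+,b^+,t^+)$. It suffices to prove that $x^+\in\partial C$, that $x^+\ne0$, and that $\|x^+\|\le\|x\|$.

The vector $-\nabla f(x)$ has positive inner product with the outer normal $(2a,4b,-1)$. Hence $x-\gamma\nabla f(x)\notin C$, and $x^+\in\partial C$.

If $x^+=0$, then $x-\gamma\nabla f(x)\in N_C(0)$, so its first two coordinates vanish. This forces $a\,\partial_bf-b\,\partial_af=0$ at $x$. But $t=a^2+2b^2$, and therefore
$$a\,\partial_bf-b\,\partial_af=(a^2-b^2)(4t-5a^2-7b^2)-4a^2b^2=-(a^2+b^2)^2\ne0.$$

Finally, (2.1) with $y=0$ gives
$$\|x^+\|^2+4\gamma t^+\le\langle x-\gamma\nabla h(x),x^+\rangle\le(1+2\gamma)\|x\|\,\|x^+\|.$$
Since $\|x^+\|^2\le t^++(t^+)^2$, we have $2t^+\ge\|x^+\|\min\{\|x^+\|,1\}$. Thus
$$\|x^+\|+2\gamma\min\{\|x^+\|,1\}\le\|x\|+2\gamma\|x\|.$$
For $\|x\|\le1$, this implies $\|x^+\|\le\|x\|$. □

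This example uses the curvature of $C$. For unconstrained problems in the plane, no second-order assumption is needed, and the number of steps is bounded by an absolute constant.

**Theorem 4.2.** *Let $C=\mathbb R^2$, and let $f$ be any differentiable convex function such that $S$ is nonempty and bounded. For every $x_0$, some choice of at most six positive step sizes makes (1.2) terminate.*

*Proof.* We may assume that $0\in S$ and $x_0\notin S$. The gradient of $f$ is continuous. The set $K=\{x:f(x)\le f(x_0)\}$ is compact and convex, with $0$ in its interior. Put $\Omega(x)=\det(x,-\nabla f(x))$.

For $x\notin S$, convexity gives $\langle\nabla f(x),x\rangle>0$. If also $\Omega(x)=0$, then $\nabla f(x)$ is a positive multiple of $x$, and one step leads to $0$. Suppose that the theorem is false, and let $R$ be the set of points reachable from $x_0$ in at most five steps. Then
$$R\cap S=\emptyset,\qquad \Omega\ne0\ \text{ on } R. \tag{4.1}$$

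Let $y_0=x_0,y_1,\dots,y_4$ be generated by exact line search. Every point of the polygonal path $\mathcal P$ through these points is reachable in at most four steps. After a reflection, we may assume that $\Omega>0$ on $\mathcal P$.

Let $d_i=-\nabla f(y_i)/\|\nabla f(y_i)\|$, and let $J$ be the counterclockwise rotation by $\pi/2$. Exact line search gives $d_{i+1}=\pm Jd_i$. We have
$$\langle d_i,y_i\rangle<0,\qquad\langle Jd_i,y_i\rangle<0\qquad(0\le i\le4).$$
Since $\langle Jd_i,y_{i+1}\rangle=\langle Jd_i,y_i\rangle$, it follows that $d_{i+1}=Jd_i$.

Rotate the coordinates so that $d_0=d_4=(0,1)$. Then $y_0,\dots,y_4$ lie in the open fourth, first, second, third and fourth quadrants, respectively. Let $a_0$ and $a_4$ be the first coordinates of $y_0$ and $y_4$. The point $y_1$ also has first coordinate $a_0$, and $\nabla f(y_1)$ is a positive multiple of $(1,0)$. From $f(y_4)<f(y_1)$ and convexity, we obtain $0<a_4<a_0$.

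For $x\in\mathcal P$, let $e(x)$ be the last point of $K$ on the ray from $x$ in the direction $-\nabla f(x)$. This ray meets the interior of $K$, so $e$ is continuous. Also $e(x)\in R\cap\partial K$. The polar angle of $e(x)$ exceeds that of $x$ by a number in $(0,\pi)$. It therefore has a continuous determination $\theta$ along the path, with
$$\theta(y_0)\in(-\pi/2,\pi/2),\qquad\theta(y_4)\in(3\pi/2,5\pi/2).$$

The point $e(y_4)$ is the highest point of $K$ with first coordinate $a_4$. The point $(a_4/a_0)e(y_0)$ belongs to $K$ and has that first coordinate. Hence $\theta(y_4)\ge\theta(y_0)+2\pi$. Each ray from $0$ meets $\partial K$ exactly once, so
$$\partial K=e(\mathcal P)\subset R.$$
At a point of $\partial K$ farthest from $0$, Lagrange's condition gives $\Omega=0$. This contradicts (4.1). □

**Remark 4.1.** Finite dimension is essential in Theorem 3.1. On $\ell^2$, take $f(x)=\frac12\sum_i\lambda_ix_i^2$ with distinct $\lambda_i\in[1,2]$, and an initial point with infinitely many nonzero coordinates. Each step annihilates at most one coordinate, so the method never terminates.

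## 5. CONCLUSIONS

When the step sizes can be chosen, finite termination of the gradient projection method requires neither a sharp solution nor a quadratic objective. It can be achieved on every regular problem in $\mathbb R^n$. On a semialgebraic feasible set, regularity holds after almost every strongly convex quadratic perturbation. The length of the final phase is bounded in terms of the dimension of the active manifold alone, while the size of the neighborhood where that phase begins depends on the problem. Theorem 4.1 shows that exceptional problems exist.

We have not determined whether the bound $5^d$ can be replaced by a polynomial in $d$ for general curved feasible sets. Nor have we settled whether, for $n\ge3$, every unconstrained smooth strongly convex problem admits terminating step sizes when the Hessian has repeated eigenvalues.
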